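# An Exact Width Threshold for Quantifier-Free Forward Symbolic Execution of Unstructured Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic executor with a concrete program counter can merge states at one label, but not states at different labels. We ask how many labels it must keep open at once to produce short proofs. We answer this for the ten-rule calculus of Lindner et al., with quantifier-free expressions over words and symbolic memories. The answer is a parameter $\mathrm{bp}(G)$ of the control-flow graph, defined by a pursuit game. Fix an $n$-vertex graph $G$ whose entry has at most two successors, and allow $k\ge2$ open labels. If $k\ge\mathrm{bp}(G)$, every Floyd-style proof with ranks below $T$ translates into a derivation whose size is polynomial in that proof and logarithmic in $T$. If $k<\mathrm{bp}(G)$, proving termination of one explicit program with graph $G$ requires size $\Omega(T^{1/(n+1)})$, for words of at least $\log_2(2nT)$ bits. If $k$ is at least two below the cop number of $G$, the optimal size is $\Theta(T)$, the cost of unrolling. The threshold is at most 3 for goto-free code. Its worst case is $\log_2 n+O(1)$ for reducible code and $\Theta(n)$ for arbitrary code.

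## 1 Introduction

Binary code may jump from anywhere to anywhere, and symbolic execution of such code soon has many pending states. Merging is the usual remedy [2]. Lindner et al. [1] give it a foundation through *progress structures*, which record that every execution from a source state reaches one of several target states. Their ten inference rules compose, reuse and overapproximate these structures, and are proved sound in HOL4.

One design decision in that theory limits merging. The program counter of a symbolic state is concrete, so states at different labels must stay apart however much precision is given up. We call the largest number of target labels involved in one inference the *width* of a derivation, and ask what width a given control-flow graph requires.

If size does not matter, width 2 is enough, since a run of $T$ steps can be unrolled. If width does not matter, summaries can be composed with themselves, and $\log T$ rounds are enough. For a loop over a 32-bit counter, this is the difference between billions of rounds and 32. We determine the width at which the second behavior becomes available.

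Our results concern quantifier-free expressions without memory constants, widths $k\ge2$, and a fixed graph whose entry has at most two successors. The contributions are:

1. We define the *breakpoint number* $\mathrm{bp}(G)$ and show that it lies between the cop number minus one and the DAG-width (Sec. 3).
2. We show that at width $k\ge\mathrm{bp}(G)$, any invariant with a ranking function bounded by $T$ yields a derivation of size logarithmic in $T$ (Sec. 4).
3. We show that every smaller width forces size $T^{\Omega(1)}$ on an explicit program, and that unrolling is optimal at two or more below the cop number (Sec. 5). These bounds charge nothing for checking side conditions.
4. We estimate the threshold for goto-free, reducible and arbitrary control flow (Sec. 6).

## 2 Background

### 2.1 Programs and symbolic states

Expressions denote Booleans, $w$-bit words, or memories, which map words to words. They are built from symbols, Boolean and word constants, operations on Booleans and words, conditionals, $\mathsf{ld}$, $\mathsf{st}$, and equality at every sort. There are no quantifiers and no memory-valued constants. The abstract theory of [1] admits richer expressions, and our lower bounds make no claim about those.

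A program has a set $L$ of $n$ labels and an entry $e\in L$. Labels outside $L$, including failure, are *exits*. The block at $v\in L$ has an update $f_v$ and a guard $g_{va}$ for each possible next label $a$, with exactly one guard true in each store. This format covers direct, conditional and indirect jumps.

The *flow graph* $G$ has vertex set $L$ and an edge from $v$ to each possible next label in $L$. Throughout, we assume that every vertex is reachable from $e$ and that $e$ has at most two successors in $G$. A leading no-op ensures the latter.

A symbolic state $\sigma=(v,\delta,\phi)$ consists of a label, a symbolic store and a path condition. Its set of symbols is $\Lambda(\sigma)$. Interpretations $H$ assign values to all symbols. If $H$ satisfies $\phi$, then $\sigma$ *matches* the concrete state $(v,H(\delta))$ under $H$. The set $\mathit{symsem}(\sigma)$ contains those states $(a,f_v(\delta),\phi\wedge g_{va}(\delta))$ whose path condition is satisfiable.

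### 2.2 Inference rules

A progress structure $J=(\sigma\leadsto\Pi)$ has a source $\sigma$ and a finite set $\Pi$ of targets. Its free symbols are $\mathit{fs}(J)=\Lambda(\Pi)\setminus\Lambda(\sigma)$. In [1] it also carries a label set, which we can always take to be $L$. The rules are as follows.

- **SYMBSTEP** yields $\sigma\leadsto\mathit{symsem}(\sigma)$.
- **CASE** splits a target by a formula and its negation.
- **INFEASIBLE** deletes a target with an unsatisfiable path condition.
- **RENAME** replaces a symbol everywhere by one not occurring in $J$.
- **FREESYMB_RENAME** replaces $\alpha\notin\Lambda(\sigma)$ by $\alpha'\notin\Lambda(\sigma)\cup\Lambda(\tau)$ in one target $\tau$.
- **SUBST** replaces $\alpha\in\Lambda(\sigma)$ everywhere by an expression with no symbol from $\mathit{fs}(J)$.
- **SIMPLIFY** turns a target $\tau=(a,\delta,\phi)$ into $(a,\delta[V\mapsto E'],\phi\wedge\alpha=E)$. It requires $\alpha\notin\Lambda(\sigma)\cup\Lambda(\tau)$, $\Lambda(E)\subseteq\Lambda(\tau)$, and validity of $\phi\wedge\alpha=E\Rightarrow\delta(V)=E'$.
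- **CONSEQUENCE** strengthens the source condition without using symbols from $\mathit{fs}(J)$, and weakens one target condition.
- **TRANSFER** conjoins to a target condition a consequence of the source condition that uses only symbols of the source condition.
- **SEQUENCE** combines $A=(\sigma_A\leadsto\Pi_A)$ and $B=(\sigma_B\leadsto\Pi_B)$ into $\sigma_A\leadsto(\Pi_A\setminus\{\sigma_B\})\cup\Pi_B$, provided $\Lambda(\sigma_A)\cap\mathit{fs}(B)=\emptyset$.

**Definition 1.** A *derivation* is a sequence of structures, each inferred from earlier ones, which may be reused. The size of a line is its number of states plus its number of distinct subexpressions. The *size* of the derivation is the sum over its lines. Let $X(J)$ be the set of labels in $L$ at which $J$ has a target, and let $Y(J)$ be the union of these sets over $J$ and its premises. The *width* is $\max_J|Y(J)|$.

Only INFEASIBLE and SEQUENCE can remove a label, and each removes at most one. Hence
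$$|Y(J)\setminus X(J)|\le1.\tag{1}$$

We write $x,y,y'$ for disjoint tuples of symbols, one symbol per variable, and use them as stores. A further tuple $z$ holds parameters such as initial values, and is left implicit.

**Definition 2.** An *annotation with bound $T$*, where $2\le T<2^w$, consists of a formula $I_v$ for every label and exit, and a word expression $\rho_v$ for every $v\in L$. We require that $I_e$ is satisfiable and that, for $v\in L$:

- $I_v(x)$ implies $\rho_v(x)<T$;
- $I_v(x)\wedge g_{va}(x)$ implies $I_a(f_v(x))$, and also $\rho_a(f_v(x))<\rho_v(x)$ if $a\in L$.

A derivation *establishes* the annotation if its last line has source $(e,x,I_e(x))$ and only targets of the form $\tau_a=(a,y,I_a(y))$ with $a$ an exit.

This is Floyd's method for total correctness [3]. By adding trivial conjuncts, we assume that each $I_v$ mentions all of $z$. We write $m$ for the combined size of the program and annotation, counting a constant as one.

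### 2.3 Running example

Given $G$, number its vertices $0,\dots,n-1$. The program $P_G$ has a counter `C`, a pointer `Q` and a memory `M`. Its block at $v$ is:

```
Q := ld(M, Q);  C := C - 1
if C != 0 and (v, Q mod n) is an edge of G
   goto Q mod n
else goto exit
```

The program follows a linked list whose addresses spell a walk in $G$. Its *termination annotation* has $I_v=(1\le\mathtt C\le T)$, $\rho_v=\mathtt C-1$ and $I_{\rm exit}=\mathit{true}$. Whenever we use $P_G$, we assume $2^w\ge2nT$.

When $G$ is a complete digraph with loops, preceded by an entry block, $P_G$ is the skeleton of a threaded interpreter with a fuel counter. Each handler jumps directly to the next.

### 2.4 Challenges and approach

Three features of the calculus make lower bounds difficult. **C1 Ignored labels:** a derivation may run through a label that it waits for elsewhere, so its targets need not form a graph decomposition. **C2 Lookahead:** path conditions can read the list ahead of the program and split on future branches. **C3 Distant targets:** a premise may wait at a label that is reachable only by crossing targets of the conclusion.

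We address C1 with a game that has no monotonicity requirement. For C2, we execute the derivation alongside the program and rewrite cells that it does not currently remember. For C3, the evader gets a jump move, which we later simulate by a walk.

## 3 The Breakpoint Game

### 3.1 Definition and main theorems

**Definition 3.** A *$k$-clause* is an expression $v\triangleright X$ with $v\in L$, $X\subseteq L$ and $|X|\le k$. It is *provable* if it follows by these rules, using only $k$-clauses:

- **Step:** infer $v\triangleright X$ from $a\triangleright X$ for all successors $a\notin X$ of $v$ in $G$.
- **Weaken:** infer $v\triangleright X$ from $v\triangleright X'$, where $X'\subseteq X$.
- **Elim:** infer $v\triangleright X$ from $v\triangleright X\cup\{u\}$ and $u\triangleright X\cup\{u\}$, where $u\notin X$.

The *breakpoint number* $\mathrm{bp}(G)$ is the least $k$ for which every $v\triangleright\emptyset$ is provable.

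Read backwards, the rules describe a runner at $v$ and a debugger with breakpoints on $X$. The debugger may force a step to a vertex without a breakpoint, clear breakpoints, or set a new one. In the last case the runner either stays or jumps to the new breakpoint. The debugger wins when a forced step is impossible. For fixed $k$ there are $O(n^{k+1})$ clauses, so the winner can be computed in polynomial time.

Call $(v,X)$ *safe* if $v\triangleright X$ is an unprovable $k$-clause. The rules give three properties of a safe pair $(v,X)$:

- **(S1)** $(v,X')$ is safe for all $X'\subseteq X$.
- **(S2)** $(a,X)$ is safe for some successor $a\notin X$ of $v$.
- **(S3)** If $|X\cup\{u\}|\le k$, then $(v,X\cup\{u\})$ or $(u,X\cup\{u\})$ is safe.

We compare this with the cops and robber game of [4]. At position $(X,v)$, the cops announce a set $X'$. The robber then runs along a possibly empty directed path in $G-(X\cap X')$ to a vertex outside $X'$, and is caught if he cannot. The *cop number* $\mathrm{cn}(G)$ is the least number of cops that catch him from every position $(\emptyset,v)$.

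Constants in the following theorems may depend on $G$.

**Theorem 1.** Let $G$ be a flow graph and $k\ge2$.

(a) If $k\ge\mathrm{bp}(G)$, every annotation with bound $T$ of a program with flow graph $G$ is established by a derivation of width at most $k$ and size $m^{O(1)}\log T$.

(b) If $k<\mathrm{bp}(G)$, every derivation of width at most $k$ that establishes the termination annotation of $P_G$ has size $\Omega(T^{1/(n+1)})$.

**Theorem 2.** Every annotation with bound $T$ is established by a derivation of width at most 2 and size $m^{O(1)}T$. If $2\le k\le\mathrm{cn}(G)-2$, every derivation of width at most $k$ that establishes the termination annotation of $P_G$ has size at least $T/(n+2)$.

### 3.2 Relation to known parameters

Suppose $0\le k\le\mathrm{cn}(G)-2$. For $|X|\le k+1$, let $W_X$ be the set of $v\notin X$ such that the robber evades $k+1$ cops from $(X,v)$. These sets satisfy:

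- **(W0)** A path in $G-X$ that ends in $W_X$ lies in $W_X$. In particular, $e\in W_\emptyset$.
- **(W1)** If $X\subseteq Y$, then $W_Y\subseteq W_X$.
- **(W2)** If $X\subseteq Y$, every vertex of $W_X$ has a path inside $W_X$ to $W_Y$.
- **(W3)** If $|X|\le k$, every vertex of $W_X$ has a successor in $W_X$.

For (W0), the robber prepends the path to his next move. For (W1), every move available against cops on $Y$ is available against cops on $X$. Property (W2) describes his reply to the announcement $Y$, and (W3) is the case $Y=X\cup\{v\}$.

**Proposition 1.** $\mathrm{cn}(G)-1\le\mathrm{bp}(G)\le\text{DAG-width}(G)$.

*Proof.* For the first inequality, let $k=\mathrm{cn}(G)-2\ge0$. Call $v\triangleright X$ *refuted* if $v$ has a successor in $W_X$. The clause $e\triangleright\emptyset$ is refuted, so it suffices to show that a refuted conclusion has a refuted premise.

For Weaken this is (W1), and for Step it is (W3). For Elim, (W2) gives a nonempty walk from $v$ through $W_X$ to $W_{X\cup\{u\}}$. Cut it at its last visit to $u$, or at its start if it never visits $u$. By (W0), the next vertex is in $W_{X\cup\{u\}}$, which refutes a premise.

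For the second inequality we use the theorem of [4]: if the DAG-width is $k$, then $k$ cops have a winning strategy under which the robber's region never gains a vertex. The region $R$ at $(X,v)$ is the set reachable from $v$ in $G-X$. Let $\partial R\subseteq X$ be its set of successors outside $R$. We prove $v'\triangleright\partial R$ for all $v'\in R$, by induction on the longest remaining play.

Let the cops announce $X'$. Then $\partial R\subseteq X'$, since otherwise the robber could leave $R$. Put $Z=\partial R\cup(X'\cap R)$. Every $v'\in R\setminus X'$ is a legal reply, and the boundary of its region lies in $Z$. Induction and Weaken give $v'\triangleright Z$. Step extends this to all $v'\in R$, and Elim removes the vertices of $X'\cap R$ one at a time. Initial positions have $\partial R=\emptyset$. ∎

## 4 Constructing Derivations

### 4.1 Derived rules

**Abstraction.** Suppose $y$ occurs neither in the source nor in a target $(a,\delta,\phi)$, and $\phi$ implies $\chi(\delta)$. Then the target can be replaced by $(a,y,\chi(y))$. One SIMPLIFY per variable introduces the equations $y=\delta$, and CONSEQUENCE does the rest.

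**Traces.** A *$d$-extension* of a walk in $G$ appends $d$ further program steps, stopping early at an exit. For such a sequence $p$, starting at $v$, let $\psi_p(x)$ say that execution from $(v,x)$ begins with $p$. This is a conjunction of guards composed with updates. Put
$$[p]=(v,\ x,\ I_v(x)\wedge\psi_p(x)),$$
and call $p$ *feasible* if this path condition is satisfiable. The formulas $\psi_p$ for the $d$-extensions of a single vertex are exhaustive.

For a source with label $v$ and store $x$, the *normal targets* are the exit states $\tau_a$ and the states
$$\tau_a^j=\bigl(a,\ y,\ I_a(y)\wedge\rho_a(y)+j\le\rho_v(x)\bigr)\qquad(a\in L,\ 1\le j\le T).$$
The inequality is meant without overflow.

**Lemma 1 (Continuation).** Let $A$ be a derived structure whose source has store $x$ and symbols among $x,z$, and which has the target $\tau_u^i$. For each feasible $d$-extension $p$ of $u$, let $B_p$ be a derived structure with source $[p]$ and normal targets. Then $\tau_u^i$ can be replaced in $A$ by the targets of all the $B_p$, where each exponent $j$ is changed to any chosen $j'$ with $1\le j'\le\min(i+j,T)$. This uses only target labels of $A$ and the $B_p$. For fixed $d$, its cost is polynomial in $m$ and the sizes of these structures.

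*Proof.* Rename $y$ to $y'$ in $\tau_u^i$ with FREESYMB_RENAME. For each feasible $p$ in turn:

1. Split off the part of this target that satisfies $\psi_p(y')$, using CASE.
2. Rename $x$ to $y'$ in $B_p$, and strengthen its source to this part with CONSEQUENCE.
3. TRANSFER the conjunct $\rho_u(y')+i\le\rho_v(x)$ to each of its targets in $L$. With $\rho_a(y)+j\le\rho_u(y')$, this lets us weaken the target to $\tau_a^{j'}$.
4. Apply SEQUENCE.

The free symbols of $B_p$ are $y$ throughout, and no source mentions $y$. Thus the side conditions hold. The part of $\tau_u^i$ left at the end is unsatisfiable, and INFEASIBLE deletes it. ∎

### 4.2 Upper bounds

An *$X$-summary* of $p$ is a structure with source $[p]$ whose targets are exit states $\tau_a$ or states $\tau_a^1$ with $a\in X$.

**Lemma 2.** Let $k\ge2$ and let $v\triangleright X$ be a provable $k$-clause. There is $d\ge1$ such that, for each fixed walk $p_0$ ending in $v$, every feasible $d$-extension of $p_0$ has an $X$-summary derivable in width at most $k$ and size $m^{O(1)}\log T$.

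*Proof.* We use induction on the proof of the clause. By CONSEQUENCE, the statement for $d$ implies it for any larger fixed value. So we may use a common value $d$ for all premises, taking $d=1$ if there are none.

**Rule Weaken.** An $X'$-summary is an $X$-summary.

**Rule Step.** Let $p$ be a feasible $(d+1)$-extension of $p_0$, and let $a$ be its first appended label. If $a\in L\setminus X$, apply the premise $a\triangleright X$ to the walk $p_0a$.

Otherwise, execute $p_0a$ from $[p]$ with SYMBSTEP and SEQUENCE. Since $\psi_p$ determines each branch, every structure has one target, and the width is at most 2. By the annotation, abstraction turns the final target into $\tau_a^1$ or $\tau_a$.

**Rule Elim.** The second premise gives an $(X\cup\{u\})$-summary $B_p^0$ for every feasible $d$-extension $p$ of $u$. We construct structures $B_p^j$ of the same form, except that a target at $u$ has exponent $\min(2^j,T)$.

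If $B_p^j$ has no target at $u$, keep it. Otherwise apply Lemma 1 to it and the family $(B_{p'}^j)_{p'}$, choosing exponent $\min(2^{j+1},T)$ at $u$ and 1 elsewhere. Targets at the same label are then identical and merge. Each round therefore costs $m^{O(1)}$.

After $\lceil\log_2T\rceil$ rounds, a target at $u$ asserts $\rho_u(y)+T\le\rho_u(x)$. This contradicts $I_u(x)$, so TRANSFER and INFEASIBLE delete it. We now have $X$-summaries starting at $u$. Lemma 1 uses them to replace the target at $u$, if present, in the summary given by the first premise. The new inferences involve only labels in $X\cup\{u\}$. ∎

*Proof of Theorem 1(a).* Apply SYMBSTEP to $(e,x,I_e(x))$, and abstract the targets to normal form. At most two lie in $L$. Remove each by Lemma 1, using the $\emptyset$-summaries from Lemma 2. ∎

*Proof of the upper bound in Theorem 2.* For $t=1,\dots,T$, we derive a structure with only exit targets from each satisfiable source $(v,x,I_v\wedge g_{va}\wedge\rho_v<t)$.

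Take one SYMBSTEP. If $a$ is an exit, abstract to $\tau_a$. Otherwise $t>1$, and we abstract to $(a,y',I_a(y')\wedge\rho_a(y')<t-1)$. Split this target by the guards of $a$ and close the parts with stage $t-1$, as in Lemma 1. Each stage has width at most 1 and size $m^{O(1)}$. Finally, take one step from the entry and close its targets with stage $T$. ∎

## 5 Executing Derivations

Fix a derivation of size $S\le T$ and width at most $k$ that establishes the termination annotation of $P_G$. Larger derivations already satisfy both lower bounds.

Unfold the derivation into a tree. Discard the second premise of any SEQUENCE in which $\sigma_B\notin\Pi_A$. The lines on a branch are distinct, so their sizes sum to at most $S$. The root has no target in $L$.

### 5.1 Stacks and patches

Let $\mathrm{Out}(J,H)$ be the set of concrete states matched by a target of $J$ under some interpretation that agrees with $H$ on the source symbols. We may equivalently require agreement on all symbols outside $\mathit{fs}(J)$.

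Regard RENAME of a source symbol as an instance of SUBST. For a rule with one premise, put $H^\circ=H[\alpha\mapsto H(E)]$ if it is SUBST of $E$ for $\alpha$, and $H^\circ=H$ otherwise.

**Lemma 3.** Suppose the source of $J$ matches $s$ under $H$.

(a) If $J$ is inferred by a rule with one premise $J'$, then the source of $J'$ matches $s$ under $H^\circ$, and $\mathrm{Out}(J',H^\circ)\subseteq\mathrm{Out}(J,H)$.

(b) If $J$ is inferred by SEQUENCE from $A$ and $B$, and $H'$ agrees with $H$ on $\Lambda(\sigma_A)$, then $\mathrm{Out}(B,H')\subseteq\mathrm{Out}(J,H)$.

*Proof.* The claim about sources is immediate. Let $K$ witness membership on the left, differing from $H^\circ$ or $H'$ only on free symbols of the premise.

The same $K$ works for CASE, INFEASIBLE and TRANSFER. For CONSEQUENCE and SEQUENCE, the side condition ensures that $K$ agrees with $H$ on the new source, so it works again. For a renaming of a non-source symbol, use $K[\alpha'\mapsto K(\alpha)]$. For SIMPLIFY, use $K[\alpha\mapsto K(E)]$. These two updates are made only if the matching target is one that the rule changed. For SUBST, use $K[\alpha\mapsto H(\alpha)]$, under which $E$ has the value $H(E)=K(\alpha)$. ∎

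**Definition 4.** A *stack* is a sequence of frames $(J_0,H_0),\dots,(J_r,H_r)$ along a path from the root, in which each $H_j$ satisfies the source condition of $J_j$. Below a rule with one premise, $H_{j+1}=H_j^\circ$. Below SEQUENCE, $H_{j+1}$ agrees with $H_j$ on the source symbols of $J_j$. The *current state* is the one matched by the source of $J_r$ under $H_r$.

If $J_r$ is not a leaf, we can *push* its first premise without changing the current state. At a leaf we can *advance*, as follows.

**Lemma 4.** Suppose $J_r$ is a leaf and the successor $s'$ of the current state has label $a\in L$. We obtain a stack with current state $s'$ by popping frames and then pushing one frame. The root is not popped, and every popped node $J$ has $a\in X(J)$.

*Proof.* We have $s'\in\mathrm{Out}(J_r,H_r)$. Pop frames as long as their Out set contains $s'$. This stops before the root is popped. By Lemma 3, the last popped node is the first premise of a SEQUENCE. Its target matching $s'$ must be $\sigma_B$, since all its other targets belong to the conclusion. Push $B$ with the matching interpretation. ∎

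A frame $(J,H)$ *protects* the addresses, evaluated under $H$, of all loads and stores in the source of $J$. For each false equality between memories in that source, it also protects the least address where the two sides differ. Each subexpression contributes at most one address, so a stack protects at most $S$ addresses.

A state *carries* the walk $v_i\dots v_j$, where $j<T$, if its label is $v_i$, $\mathtt C=T-i$, and there are distinct addresses $q_i,\dots,q_j$ with
$$\mathtt Q=q_i,\qquad q_t\bmod n=v_t\ \ (i\le t\le j),\qquad \mathtt M[q_t]=q_{t+1}\ \ (i\le t<j).$$
If $i<j$, its successor carries $v_{i+1}\dots v_j$.

**Lemma 5 (Rerouting).** Suppose the current state carries $v_i\dots v_j$, and $q_d$ is unprotected for some $i\le d\le j$. We can change the interpretations so that the current state carries $v_i\dots v_d$ followed by any chosen walk that ends before index $T$. The nodes of the stack, the addresses protected by each frame, and $q_i,\dots,q_d$ are unchanged. All later addresses of the new walk are unprotected.

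*Proof.* Each residue class modulo $n$ contains at least $2T$ addresses. We can therefore choose distinct unprotected addresses for the new vertices, avoiding $q_i,\dots,q_d$. Let $\pi$ be the overwrite that links them into a list starting at $q_d$. It writes only unprotected cells. Apply $\pi$ to the value of every memory symbol in every frame.

For each subexpression $E$ of a frame's source,
$$(\pi H)(E)=\pi(H(E)),$$
where $\pi$ fixes words and Booleans. This follows by induction on $E$. Loads and stores use addresses that $\pi$ does not write. Equal memories stay equal, and unequal ones keep their least difference. The remaining operations commute with $\pi$.

Thus source conditions and protected addresses are preserved, and the current memory is overwritten by $\pi$. Agreement between frames is preserved. So is $H_{j+1}=H_j^\circ$, since a substituted expression occurs in the source of $J_j$. ∎

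### 5.2 Below the breakpoint number

*Proof of Theorem 1(b).* Suppose $k<\mathrm{bp}(G)$ and, for a contradiction, $T>n+(2S+1)S^n$.

**Bounded lookahead.** Call a walk $v_0\dots v_{T-1}$ from $e$ *full*. We associate with it branches $\beta_i$ of the tree, for $i+S<T$.

Start at the root with a state carrying $v_0\dots v_S$, and push down to a leaf. This gives $\beta_0$. When the current state carries $v_i\dots v_{i+S}$, one of its $S+1$ addresses is unprotected. Reroute from there along the same vertices, followed by $v_{i+S+1}$. Then advance and push down to a leaf, obtaining $\beta_{i+1}$.

With all choices fixed, $\beta_i$ depends only on $v_0\dots v_{i+S}$. Lemma 4 gives:

- **(M1)** If $J$ is the leaf of $\beta_i$, then $v_{i+1}\in X(J)$.
- **(M2)** If $J\in\beta_i$ and $v_{i+1}\notin X(J)$, then $J\in\beta_{i+1}$.

A walk $v_0\dots v_t$ *pins* $J$ if $J\in\beta_t$ for all its full extensions. It then pins the ancestors of $J$. By (M2), appending a vertex outside $X(J)$ keeps $J$ pinned.

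**Forcing a visit.** Put $F(h,r)=(2S+1)(h+1)^r-2S$. We prove the following claim.

*Let $J$ have height at most $h$, let $U\subseteq L$, and let $r=|L\setminus U|$. Suppose $v_0\dots v_t$ pins $J$, the pair $(v_t,X(J)\setminus U)$ is safe, and $t+F(h,r)+S<T$. Then the walk has an extension by between 1 and $F(h,r)$ steps that ends in $U$ and pins $J$ just before its last step.*

We use induction on $h$. If $J$ is a leaf, take one step by (S2). The new vertex avoids $X(J)\setminus U$. The walk has a full extension by (S2), so (M1) puts this vertex in $U$. If $r=0$, one step by (S2) also suffices.

Otherwise $h,r\ge1$. Write $Y=Y(J)$. We use a procedure $\mathrm{Descend}(U')$, available when $J$ is pinned and the last vertex $v_{t'}$ is safe with $Y\setminus U'$.

The procedure takes up to $S$ steps by (S2), avoiding $Y\setminus U'$, and stops if a step lands in $U'$. If none does, all $S$ steps avoid $Y$. They determine $\beta_{t'}$, which contains a premise $J'$ of $J$. By (M2), the extended walk pins $J'$. By (S1), the induction hypothesis applies to $J'$ and $U'$. In either case, the procedure ends in $U'$ within $S+F(h-1,|L\setminus U'|)$ steps, with $J$ pinned just before the last one.

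If $(v_t,Y\setminus U)$ is safe, call $\mathrm{Descend}(U)$. Otherwise (1) gives $Y=X(J)\cup\{u\}$ with $u\notin X(J)\cup U$, and (S3) shows that $(u,Y\setminus U)$ is safe. This is where the runner would jump.

Instead, call $\mathrm{Descend}(U\cup\{u\})$. This is allowed because $Y\setminus(U\cup\{u\})=X(J)\setminus U$. If the call ends in $U$, we are done. If it ends at $u$, then $J$ is still pinned, because $u\notin X(J)$. We then call $\mathrm{Descend}(U)$.

The total number of steps is at most
$$2S+F(h-1,r-1)+F(h-1,r)=(2S+1)(h^{r-1}+h^r)-2S\le F(h,r).$$
This bound also gives the length condition for each use of the induction hypothesis. The claim follows.

**Contradiction.** Since $k<\mathrm{bp}(G)$, some $(v,\emptyset)$ is safe. Walk from $e$ to $v$ in fewer than $n$ steps. Every walk pins the root, whose height is at most $S-1$. The claim applies with $U=\emptyset$ and produces a vertex in the empty set. Hence $T\le n+(2S+1)S^n$. ∎

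### 5.3 Below the cop number

Here no jumps are needed, and we can charge lookahead to individual frames.

*Proof of the lower bound in Theorem 2.* Suppose $T>(n+2)S$, and take the sets $W_X$ of Sec. 3.2. Let $\mu(J)$ be the largest number of distinct subexpressions in the source of a child of $J$, with $\mu=0$ at leaves.

Along a branch, $\mu(J_j)$ is at most the combined size of $J_j$ and $J_{j+1}$. Indeed, in a SEQUENCE, $\sigma_A$ occurs in the conclusion, and the source of a retained second premise occurs in both premises. The values $\mu(J_j)$ therefore sum to at most $2S$.

Give frame $j$ the time window $[\mathit{lo}_j,\mathit{hi}_j]$, where
$$\mathit{lo}_0=n,\qquad \mathit{hi}_j=\mathit{lo}_j+\mu(J_j),\qquad \mathit{lo}_{j+1}=\mathit{hi}_j+n.$$
All windows end by time $(n+2)S<T$.

We maintain a stack $J_0,\dots,J_r$, a time $i<\mathit{lo}_r$, and a walk $v_0\dots v_{\mathit{hi}_r}$ whose suffix from $i$ is carried by the current state. For each $j\le r$ we require:

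- **(I1)** The walk lies in $W_{Y(J_j)}$ during window $j$. If $i\le\mathit{lo}_j$, no address of this window is protected by frames $0,\dots,j$.
- **(I2)** If $j\ge1$, the walk avoids $X(J_j)$ during $[\mathit{lo}_{j-1},\mathit{lo}_j]$.

Initially the stack contains only the root, which protects nothing. Properties (W0), (W2) and (W3) supply the walk.

Now push if $J_r$ is not a leaf, and advance otherwise. The new stack has the form $J_0,\dots,J_j,J'$, at some time $i'$. We claim that $i'<\mathit{lo}_j$. This is immediate for a push. For an advance, $i'=i+1\le\mathit{lo}_r$, and $v_{i'}\in X(J_{j'})$ for every popped $J_{j'}$. By (I2), $i'\le\mathit{lo}_{j'}$ then implies $i'<\mathit{lo}_{j'-1}$. Applying this for $j'=r,\dots,j+1$ proves the claim.

Window $j$ thus lies in the future. It has $\mu(J_j)+1$ addresses, none protected by the old frames that remain. The new frame protects at most $\mu(J_j)$ of them.

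Reroute from an unprotected one. Stay in $W_{Y(J_j)}\subseteq W_{X(J')}$ until time $\mathit{hi}_j$. Then move inside $W_{X(J')}$ to $W_{Y(J')}$ within $n$ steps, and stay there through the new window. Properties (W1)–(W3) permit this, and Lemma 5 restores (I1) and (I2).

The process continues forever. Only finitely many pushes can be consecutive, so $i$ grows without bound. This contradicts $i<(n+2)S$. ∎

## 6 Application: Structured and Unstructured Control Flow

By Theorem 1, $\max(2,\mathrm{bp}(G))$ is the least width $k\ge2$ that gives logarithmic derivations for all annotated programs with graph $G$. We now estimate it for three classes of code.

A vertex $h$ *dominates* $v$ if every path from $e$ to $v$ contains $h$. A flow graph is *reducible* if every strongly connected vertex set has a *header*, a member that dominates the whole set (see [5]).

**Theorem 3.**

(a) Flow graphs of goto-free programs in the sense of [6], which allows break, continue and return, have $\mathrm{bp}(G)\le3$.

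(b) Reducible flow graphs have $\mathrm{bp}(G)\le\lfloor\log_2n\rfloor+1$. For each $n=2^{\ell+1}-1$, some reducible graph has $\mathrm{bp}(G)\ge\ell$.

(c) There is a family of flow graphs of outdegree at most 3 with $\mathrm{bp}(G)\ge\mathrm{cn}(G)-1=\Omega(n)$.

*Proof.* (a) These graphs have DAG-width at most 3 [6]. Apply Proposition 1.

(b) We first show that every strongly connected set $C$ has a *splitter*: a vertex whose removal leaves only strongly connected subsets of size at most $|C|/2$.

Among strongly connected $D\subseteq C$ with $|D|>|C|/2$, choose one whose header $h$ is deepest in the dominator tree. Suppose $D'\subseteq C\setminus\{h\}$ is another such set, with header $h'$. The sets share a vertex $v$, so $h$ and $h'$ are comparable in the dominator tree. By the choice of $h$, the vertex $h'$ strictly dominates $h$. We can then reach $h'$ from $e$ without $h$, and continue inside $D'$ to $v$. This contradicts that $h$ dominates $v$.

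Next, let $|X|+j\le k$ and $R\subseteq L\setminus X$. Assume that $a\triangleright X$ is provable for all successors $a\notin R\cup X$ of $R$, and that each strong component of $G[R]$ containing a cycle has fewer than $2^j$ vertices. We prove $v\triangleright X$ for all $v\in R$, by induction on $|R|$.

Choose a component $C$ with no incoming edge from $R\setminus C$. Induction handles $R\setminus C$. If $C$ has no cycle, Step handles its only vertex. Otherwise $j\ge1$, and we take a splitter $h$. By Weaken, induction applies to $C\setminus\{h\}$, $X\cup\{h\}$ and $j-1$. Step then gives $h\triangleright X\cup\{h\}$, and Elim removes $h$. Taking $R=L$ and $X=\emptyset$ gives the upper bound.

For the lower bound, direct a complete binary tree of height $\ell$ away from its root, and add an edge from each leaf to each proper ancestor. This graph is reducible. For a robber at a leaf, consider $\ell+1$ disjoint sets: the leaf itself, and each proper ancestor together with the subtree of its other child. Any announcement by $\ell$ cops misses one of these sets, and the robber runs to a leaf in it. Thus $\mathrm{cn}(G)\ge\ell+1$, and Proposition 1 applies.

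(c) Cubic expanders have treewidth $\Omega(n)$ [7]. When every edge is directed both ways, the cop number is the treewidth plus one [8]. Adding an entry vertex does not decrease it. ∎

**Interpreters.** The threaded interpreter of Sec. 2.3 with $c$ handlers has breakpoint number exactly $c$. Step applies when all handlers carry breakpoints, and Elim removes them. With fewer than $c$ breakpoints, every rule concluding a clause about a handler has such a clause as a premise, so none is provable.

If the handlers instead return to one dispatch block, every cycle passes through that block, and the breakpoint number is 1. Both versions use indirect jumps. The second keeps the next handler in a variable, where it can be merged, and the first keeps it in the program counter.

## 7 Related Work

The calculus and its soundness are due to Lindner et al. [1], who do not study bounds on derivations. Kuznetsov et al. [2] consider when merging helps in practice. We know of no earlier characterization of the number of locations that a symbolic execution proof must keep open.

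The closest structural results concern exits and variables. Kosaraju [9] proves a strict hierarchy for loops with multi-level exits. Berwanger, Grädel and Lenzi [10] show that entanglement [11] measures the fixed-point variables needed to describe a graph in the $\mu$-calculus. Entanglement strategies are breakpoint strategies that use Elim only with $u=v$, so entanglement also bounds $\mathrm{bp}$ from above. Those hierarchies concern expressibility. Ours concerns proof size, and holds against derivations that reuse summaries and inspect future inputs.

Thorup [12] bounds the treewidth of goto-free programs, and Biedl et al. [6] bound their DAG-width. Such parameters usually serve as sufficient conditions for efficient analysis, while Theorem 1 also gives necessity. Summarization by vertex elimination goes back at least to Tarjan [13], and the width of an elimination order is measured by Kelly-width [14]. Bounded Kelly-width implies bounded DAG-width [15], and a recent preprint shows that the converse fails [16]. Together with Proposition 1, this means that Kelly-width can exceed the threshold by an arbitrary amount.

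Several of our techniques are borrowed. Doubling goes back to Savitch [17] and appears in transition power abstraction [18]. Viewing a proof as a bounded-memory strategy against an adversary follows Pudlák [19] and Atserias and Dalmau [20]. Changing cells that an algorithm has not read is the standard adversary argument from query complexity.

## 8 Conclusion

We determined the width at which quantifier-free progress structures become exponentially more succinct than unrolling, for every fixed flow graph and all widths from 2 upwards. The threshold is constant for goto-free code, and can be logarithmic for reducible code and linear for arbitrary code. The concrete program counter thus has a cost that depends only on the control-flow graph.

The constants in Theorem 1(a) can be very large, because the construction enumerates traces, and the proofs have not been mechanized. For $\mathrm{cn}(G)-1\le k<\mathrm{bp}(G)$, the optimal size for $P_G$ lies between $\Omega(T^{1/(n+1)})$ and $O(T)$. We leave its exact growth open.
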